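# THE EFFECT OF THE CONDITION NUMBER BOUND ON $L_1$ PENALIZED ESTIMATION OF A PRECISION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Zhang (2017) obtained a spectral-norm rate for the $L_1$ penalized, condition number constrained estimator of a precision matrix, assuming that the imposed bound exceeds the true condition number by a fixed amount. We remove this assumption and give the worst-case rate for all values of the bound. Their rate holds when the margin is a large multiple of the rate itself, and can fail when it is a small multiple. For smaller nonnegative margins, the exact worst-case rate is governed by the number of edges instead of the maximum degree. For bounds below the true condition number, we find a further term, caused by the interaction of penalty and constraint, and show that it is sharp up to a squared logarithm. Consequently, the penalty can make a consistent constrained estimator inconsistent, even for irrepresentable Gaussian models of bounded degree.

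**Key words and phrases:** Active constraint, condition number, graphical lasso, misspecification, precision matrix, spectral norm.

## 1. Introduction

An estimate of a large precision matrix should be both accurate and well conditioned. When the dimension $p$ is comparable to the sample size $n$, the inverse sample covariance matrix can fail on both counts.

Accuracy is usually obtained from sparsity. Suppose the precision matrix has at most $s$ nonzero off-diagonal entries, and at most $t$ nonzero entries in each row. For the $L_1$ penalized likelihood, Rothman et al. (2008) proved the spectral-norm rate $(s\log p/n)^{1/2}$, and Ravikumar et al. (2011) proved $t(\log p/n)^{1/2}$ under irrepresentability. Cai, Liu and Zhou (2016) give minimax rates. Conditioning was treated by Won et al. (2013), who constrained the condition number, and algorithmically by Oh, Rajaratnam and Won (2015). Guo and Zhang (2017) combined the penalty with the constraint. Their Theorem 4 gives the better of the two rates above, provided the bound $\kappa$ and the true condition number $\kappa_0$ satisfy $\liminf(\kappa-\kappa_0)>0$.

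Under that assumption the constraint is inactive with probability tending to one. Related work either argues through an inactive constraint (Liu, Wang and Zhao (2014)), or bounds the Frobenius error when the truth is feasible (Xue, Ma and Zou (2012); Loh and Wainwright (2015)). The constraint only matters when it is active, however, as it is in Table 4 of Guo and Zhang (2017). Nor is a correct constraint necessarily harmless: Soloff, Guntuboyina and Jordan (2020) showed that sign constraints can worsen the spectral error of the unpenalized likelihood estimator.

Here we analyze the estimator of Guo and Zhang for every $\kappa\ge1$. Let $\mu$ be the penalty level, and put
$$d=\min(t,\sqrt s),\qquad v=\min(p,s),\qquad \psi(\delta)=\min\{1,\ \sqrt s\,\mu+\delta+\min(\sqrt v\,\delta,\ v\mu)\}.$$
Under their structural conditions, the worst-case spectral error has the following order.

| Assumption on $\kappa$ | Error | Sharp up to |
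|---|---|---|
| $\kappa\ge\kappa_0+Cd\mu$ | $d\mu$ | a constant |
| $\kappa\ge\kappa_0+x$, where $0\le x\le cd\mu$ | $\min(1,\sqrt s\,\mu)$ | a constant |
| $\kappa\ge\kappa_0-\delta$, where $\delta>0$ | $\psi(\delta)$ | a factor $\log^2v$ |

The upper bound in the first row is a direct sharpening of their argument. The main contributions are the bound for misspecified $\kappa$ and the lower bounds, which locate the transition between the first two rows.

Section 2 states these results, and Section 3 discusses the choice of $\kappa$. The proofs are in the Supplementary Material that follows.

For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{\max}$ for the spectral norm, Frobenius norm, largest absolute row sum and largest absolute entry. Also, $|A|_1=\sum_{i\ne j}|A_{ij}|$, $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\mathrm{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. The $k\times k$ matrix of ones is $\mathbf J_k$, and $\|\cdot\|$ is the Euclidean norm. Unnumbered constants $c,C>0$ may change between occurrences.

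## 2. Penalized Estimation under an Arbitrary Condition Number Bound

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with covariance matrix $\Sigma_0=W_0\Gamma_0W_0$, where $W_0$ is diagonal and $\Gamma_0$ is the correlation matrix. Put $\Theta_0=\Sigma_0^{-1}$, $\Omega_0=\Gamma_0^{-1}$ and $\kappa_0=\mathrm{cond}(\Omega_0)$. Factor the sample covariance matrix likewise as $\mathbf S_n=\widehat W\mathbf R_n\widehat W$. The estimator is $\widehat\Theta_\kappa=\widehat W^{-1}\widehat\Omega_\kappa\widehat W^{-1}$, where
$$\widehat\Omega_\kappa=\mathop{\arg\min}_{\Omega\succ0,\ \mathrm{cond}(\Omega)\le\kappa}F(\Omega),\qquad F(\Omega)=-\log\det\Omega+\mathrm{tr}(\mathbf R_n\Omega)+\mu|\Omega|_1. \tag{2.1}$$
The minimizer exists and is unique (Guo and Zhang (2017, Section 2.2)). The choice $\kappa=\infty$ gives the estimator of Rothman et al. (2008).

### 2.1. Convergence rate: upper bounds

Let $S$ be the support of $\Theta_0$ and $\mathcal H=\Gamma_0\otimes\Gamma_0$. Fix $C_0\ge2$. For $1\le t\le p$ and $1\le s\le pt$, let $\mathcal U(p,s,t)$ consist of the $\Sigma_0$ whose inverses obey the sparsity bounds $s$ and $t$, and which satisfy the following conditions of Guo and Zhang.

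**A1.** $\lambda_{\min}(\Sigma_0)\ge1/C_0$ and $\|\Sigma_0\|_\infty\le C_0$.

**A2.** $\|\mathcal H_{SS}^{-1}\|_\infty\le C_0$ and $\max_{e\notin S}\|\mathcal H_{eS}\mathcal H_{SS}^{-1}\|_1\le1-1/C_0$.

Our theorems hold deterministically on the event
$$\mathcal E=\{\|\mathbf S_n-\Sigma_0\|_{\max}\le c_0\mu\},$$
where $c_0>0$ is small and depends only on $C_0$. Suppose $p\to\infty$ and $C_*(\log p/n)^{1/2}\le\mu\le c_0$, with $C_*$ sufficiently large. By Lemma 1, $\mathrm P(\mathcal E)\to1$ under either of the following conditions.

**B1.** $\max_jE\exp\{c(X_{1j}-EX_{1j})^2\}\le C$.

**B2.** $\max_jE|X_{1j}-EX_{1j}|^\beta\le C$ for some $\beta\ge4$, and $(np)^{2/\beta}\log p/n=o(\mu)$.

**Theorem 1** (rate of $\widehat\Theta_\kappa$ for all $\kappa$). *There are constants $c_0,C_1,C$, depending only on $C_0$, with the following property. If $\Sigma_0\in\mathcal U(p,s,t)$ and $d\mu\le c_0$, then on $\mathcal E$:*

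(i) *for all $\kappa\ge\kappa_0+C_1d\mu$, we have $\widehat\Theta_\kappa=\widehat\Theta_\infty$ and $\|\widehat\Theta_\kappa-\Theta_0\|_2\le Cd\mu$;*

(ii) *for all $\kappa\ge1$, we have $\|\widehat\Theta_\kappa-\Theta_0\|_2\le C\psi\{(\kappa_0-\kappa)_+\}$.*

*The same bounds hold for $\|\widehat\Theta_\kappa^{-1}-\Sigma_0\|_2$.*

With the penalty levels of Guo and Zhang, taken with a large enough constant, $d\mu$ has the order of their $r_n^{1/2}$. Part (i) therefore gives their Theorem 4 with a vanishing margin. Condition B2 admits their choice $\mu\asymp p^{2\tau/\beta}n^{-1/2}$, $\tau>2$, as well as smaller ones. This gain comes from a standard truncation, as in Cai, Liu and Luo (2011). For $\kappa\le\kappa_0+1$, part (ii) does not use A2.

### 2.2. Convergence rate: lower bounds

**Theorem 2** (sharpness). *There are absolute constants $c>0$ and $d_0\in\mathbb N$ such that the following hold whenever $d\ge d_0$ and $d\mu\le c_0$.*

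(i) *There is $\Sigma_0\in\mathcal U(p,s,t)$ for which, on $\mathcal E$, $\|\widehat\Theta_\infty-\Theta_0\|_2\ge cd\mu$ and*
$$\|\widehat\Theta_\kappa-\Theta_0\|_2\ge c\min(1,\sqrt s\,\mu)\quad\text{whenever }|\kappa-\kappa_0|\le cd\mu .$$

(ii) *For each $\delta>0$, there are $\Sigma_0\in\mathcal U(p,s,t)$ and $\kappa\ge\max(1,\kappa_0-\delta)$ for which, on $\mathcal E$,*
$$\|\widehat\Theta_\kappa-\Theta_0\|_2\ge c\min\Big\{1,\ \sqrt s\,\mu+\delta+\frac{\min(\sqrt v\,\delta,\ v\mu)}{\log^2v}\Big\}.$$

*All these models satisfy $\|\Theta_0-I\|_\infty\le0.04$.*

Part (ii) matches Theorem 1 up to a constant when $\delta\le\mu\sqrt{s/v}$ or $\delta\ge v\mu$. In between, we have not closed the logarithmic gap. The penalty level is deterministic, and the least favorable models depend on it.

In these models, the cheapest way to meet the constraint is to add a dense block of small false edges of one sign. The spectral norm of such a block is comparable to its Frobenius norm.

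**Corollary 1** (consistency and inconsistency). *Let the data be Gaussian, $p\to\infty$ and $\mu=C_*(\log p/n)^{1/2}\to0$.*

(a) *If $\Sigma_0\in\mathcal U(p,s,t)$ and $v\mu\to0$, then $\widehat\Theta_{\kappa_n}$ is consistent in spectral norm if and only if $(\kappa_0-\kappa_n)_+\to0$.*

(b) *If $p\log p\ge n$, there are models in $\mathcal U(p,p,d_0)$ for which $\widehat\Theta_\infty$ has error $O_{\mathrm P}(\mu)$, while $\widehat\Theta_{\kappa_0}$ is inconsistent.*

(c) *If $\sqrt n\log^2n\le p=o(n)$, there are models in $\mathcal U(p,p,d_0)$ and bounds with $\kappa_n-\kappa_0\to0$ for which $\widehat\Theta_{\kappa_n}$ is inconsistent, while the estimator with the same bound and no penalty is consistent.*

Guo and Zhang identified settings in which the penalty is needed for consistency. Part (c) shows that it can also have the opposite effect.

## 3. Choice of the Condition Number Bound

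Theorem 1 holds simultaneously in $\kappa$, so it covers a bound chosen by cross validation. By Theorem 2, however, even exact knowledge of $\kappa_0$ does not make $\kappa=\kappa_0$ a safe choice.

If $\kappa$ is prescribed, the loss can be avoided by adapting the linear shrinkage that Choi et al. (2019) used to enforce positive definiteness. Define
$$\mathcal T_\kappa(\Omega)=(1-\alpha)\Omega+\alpha I,\qquad \alpha=\frac{\{\mathrm{cond}(\Omega)-\kappa\}_+}{\mathrm{cond}(\Omega)-1},$$
with $0/0=0$.

**Proposition 1.** *In the setting of Theorem 1, let $\kappa\ge1$ and $\delta=(\kappa_0-\kappa)_+$. On $\mathcal E$, the matrix $\mathcal T_\kappa(\widehat\Omega_\infty)$ has condition number at most $\kappa$, and*
$$\|\widehat W^{-1}\mathcal T_\kappa(\widehat\Omega_\infty)\widehat W^{-1}-\Theta_0\|_2\le C(d\mu+\delta).$$
*Every $\Omega\succ0$ with $\mathrm{cond}(\Omega)\le\kappa$ satisfies $\|\Omega-\Omega_0\|_2\ge c\delta$.*

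Thus the term $\delta$ is the unavoidable price of the constraint. Any excess of $\psi(\delta)$ over $d\mu+\delta$ comes from imposing the constraint inside the penalized problem.

## Supplementary Material: Proofs

### S1. Preliminary lemmas

By A1, the spectrum of $\Gamma_0$ lies in $[C_0^{-2},C_0^2]$, and $\|\Gamma_0\|_\infty\le C_0^2$. The matrix $E=\mathbf R_n-\Gamma_0$ has zero diagonal. For small $c_0$, on $\mathcal E$,
$$\|E\|_{\max}+\|\widehat W^{-1}-W_0^{-1}\|_2\le\epsilon_0\mu,\qquad\epsilon_0=\min\{10^{-4},1/(4C_0)\}. \tag{S.1}$$
If $\Omega$ and $\Omega+\Delta$ have spectra in $[l_1,l_2]\subset(0,\infty)$, Taylor's formula gives
$$\frac{\|\Delta\|_F^2}{2l_2^2}\le-\log\det(\Omega+\Delta)+\log\det\Omega+\langle\Omega^{-1},\Delta\rangle\le\frac{\|\Delta\|_F^2}{2l_1^2}. \tag{S.2}$$
If $\Omega$ has at most $s'$ nonzero off-diagonal entries, then
$$|\Omega+\Delta|_1-|\Omega|_1\ge|\Delta|_1-2\sqrt{s'}\,\|\Delta\|_F. \tag{S.3}$$

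**Lemma 1.** *For $p$ and $\mu$ as in Section 2.1, B1 or B2 implies $\mathrm P(\mathcal E)\to1$.*

*Proof.* Assume the mean is zero. Under B1, apply Bernstein's inequality and a union bound to the sample first and second moments.

Under B2, choose $\tau$ with $\tau^\beta/(np)\to\infty$ and $\tau^2\log p/n=o(\mu)$. With probability tending to one, all $|X_{ij}|\le\tau$. Truncation at $\tau$ changes the first and second moments by $O(\tau^{2-\beta})=o(\mu)$. The truncated products have bounded variance. Bernstein's inequality therefore bounds the remaining failure probability by $Cp^2\exp\{-cn\mu^2/(1+\tau^2\mu)\}=o(1)$. ∎

From now on we work on $\mathcal E$.

**Lemma 2.**

(a) *We have $\lambda_{\min}(\widehat\Omega_\kappa)\le1\le\lambda_{\max}(\widehat\Omega_\kappa)$, so the spectrum lies in $[1/\kappa,\kappa]$.*

(b) *If $\Omega_0$ is block diagonal, then $\widehat\Omega_\kappa$ is block diagonal for the same partition, and its blocks of size one equal $1$.*

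(c) *If $0<\lambda_{\min}(\Omega)\le1\le\lambda_{\max}(\Omega)$, then $\mathrm{cond}\{\mathcal T_\kappa(\Omega)\}\le\kappa$ and $\|\mathcal T_\kappa(\Omega)-\Omega\|_2\le\{\mathrm{cond}(\Omega)-\kappa\}_+$.*

*Proof.* (a) The feasible set is a cone, so optimizing the scale gives $\mathrm{tr}(\mathbf R_n\widehat\Omega_\kappa)+\mu|\widehat\Omega_\kappa|_1=p$. Since $\mathbf R_n\succeq0$ has trace $p$, this yields $\lambda_{\min}\le1$. Also, $F(\widehat\Omega_\kappa)\le F(I)=p$ yields $\det\widehat\Omega_\kappa\ge1$.

(b) Delete the entries outside the blocks. This does not increase the condition number, and by Fischer's inequality it does not decrease the determinant. Each deleted entry contributed $E_{ij}\Omega_{ij}+\mu|\Omega_{ij}|\ge0$ to the other terms of $F$. Uniqueness gives the block structure. By (a), replacing a block of size one by $1$ preserves feasibility, and $1$ minimizes $x-\log x$.

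(c) Let $l_1\le1\le l_2$ be the extreme eigenvalues. The new condition number is at most $1+(1-\alpha)(l_2/l_1-1)\le\kappa$. The displacement is at most $\alpha(l_2-l_1)\le\alpha(l_2/l_1-1)$. ∎

### S2. Proofs of Theorem 1 and Proposition 1

Write $\delta=(\kappa_0-\kappa)_+$. Let $V$ index the rows of $\Omega_0$ that have a nonzero off-diagonal entry, so $|V|\le v$. By Lemma 2, $\Omega_0$ and $\widehat\Omega_\kappa$ agree with $I$ outside $V\times V$.

*Step 1: a first bound for $\kappa\le\kappa_0+1$.* We adapt the argument of Rothman et al. (2008). Since $\mathrm{tr}\,\Gamma_0=p$, Lemma 2(c) applies to $\Omega_0$. The matrix $\Omega_1=\mathcal T_\kappa(\Omega_0)$ is feasible and supported on $S$. It differs from $\Omega_0$ only on $V\times V$, and $\|\Omega_1-\Omega_0\|_2\le\delta$. Hence $\|\Omega_1^{-1}-\Gamma_0\|_F\le C\sqrt v\,\delta$.

For $\Delta=\widehat\Omega_\kappa-\Omega_1$, Lemma 2(a) and (S.1)–(S.3) give
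$$0\ge F(\widehat\Omega_\kappa)-F(\Omega_1)\ge c\|\Delta\|_F^2-(2\sqrt s\,\mu+C\sqrt v\,\delta)\|\Delta\|_F .$$
Therefore
$$\|\widehat\Omega_\kappa-\Omega_0\|_2\le C(\sqrt s\,\mu+\sqrt v\,\delta). \tag{S.4}$$

*Step 2: a second bound for $\kappa\le\kappa_0+1$.* We claim that
$$\|\widehat\Omega_\kappa-\Omega_0\|_2\le C\min(1,\ \delta+v\mu). \tag{S.5}$$
Lemma 2(a) gives the bound $C$, so we may assume that $v\mu$ is small and $V\neq\emptyset$.

The solution of (2.1) for the variables in $V$ stays feasible when extended by the identity, again by Lemma 2(a). It therefore equals $(\widehat\Omega_\kappa)_{VV}$. By the sum rule for subdifferentials, it also minimizes $-\log\det\Omega+\mathrm{tr}(G\Omega)$ subject to $\mathrm{cond}(\Omega)\le\kappa$, where $G=(\mathbf R_n)_{VV}+\mu Z$ for a symmetric $Z$ with $\|Z\|_{\max}\le1$. We have $\|G-(\Gamma_0)_{VV}\|_2\le2v\mu$, so $G\succ0$.

For any $G\succ0$, the inverse of this minimizer $\Omega_G$ is obtained by clipping the eigenvalues of $G$ to an interval $[u,\kappa u]$ (Won et al. (2013)). If $\mathrm{cond}(G)\le\kappa$, nothing is clipped. Otherwise $[u,\kappa u]\subset[\lambda_{\min}(G),\lambda_{\max}(G)]$, because sliding a protruding interval inward lowers the objective. In both cases,
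$$\|\Omega_G^{-1}-G\|_2\le\{\lambda_{\max}(G)-\kappa\lambda_{\min}(G)\}_+. \tag{S.6}$$
For our $G$, the right side is at most $C(\delta+v\mu)$. Inverting proves (S.5).

*Step 3: the unconstrained estimator.* We show that
$$\|\widehat\Omega_\infty-\Omega_0\|_2\le Cd\mu. \tag{S.7}$$
If $d=\sqrt s$, apply (S.4) with $\kappa=\kappa_0+1$. For small $c_0$ the constraint is slack, and (S.7) follows.

If $d=t$, we use the witness argument of Ravikumar et al. (2011). The minimizer $\check\Omega$ of $F$ among matrices supported on $S$ satisfies $(\check\Omega^{-1})_S=(\mathbf R_n+\mu Z)_S$ for a subgradient $Z$. Consider symmetric $\Delta$ supported on $S$ with $\|\Delta\|_{\max}\le2C_0\mu$. Then $\|\Delta\|_2\le2C_0t\mu$ is small, and
$$(\Omega_0+\Delta)^{-1}=\Gamma_0-\Gamma_0\Delta\Gamma_0+Q,\qquad Q=\Gamma_0\Delta(\Omega_0+\Delta)^{-1}\Delta\Gamma_0.$$
The columns of $\Delta\Gamma_0$ have norm at most $C\sqrt t\,\mu$, so $\|Q\|_{\max}\le Ct\mu^2\le\mu/(4C_0)$.

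By A2, the map $\Delta_S\mapsto\mathcal H_{SS}^{-1}(Q-E-\mu Z)_S$ sends this set into itself. It has a fixed point by Brouwer's theorem. There, $\{(\Omega_0+\Delta)^{-1}\}_S=(\check\Omega^{-1})_S$, and strict convexity gives $\check\Omega=\Omega_0+\Delta$. For $e\notin S$,
$$|(\check\Omega^{-1}-\mathbf R_n)_e|\le\frac{\mu}{2C_0}+\Big(1-\frac1{C_0}\Big)\Big(1+\frac1{2C_0}\Big)\mu\le\mu.$$
Thus $\check\Omega=\widehat\Omega_\infty$, which proves (S.7).

*Step 4: conclusion.* By (S.7), $\mathrm{cond}(\widehat\Omega_\infty)\le\kappa_0+C_1d\mu\le\kappa_0+1$. This gives (i), and with (S.4) and (S.5) it gives (ii), for $\widehat\Omega_\kappa$. All spectra involved are bounded away from $0$ and $\infty$. Rescaling therefore changes the bounds by a constant factor and an additive $C\mu$, and inversion changes them by a constant factor. Theorem 1 follows. ∎

*Proof of Proposition 1.* Lemma 2 gives feasibility and $\|\mathcal T_\kappa(\widehat\Omega_\infty)-\widehat\Omega_\infty\|_2\le\delta+C_1d\mu$. Now use (S.7) and (S.1). For the last claim, put $z=\|\Omega-\Omega_0\|_2$. Weyl's inequality gives $\lambda_{\max}(\Omega_0)-z\le\kappa\{\lambda_{\min}(\Omega_0)+z\}$, so $z\ge\lambda_{\min}(\Omega_0)\delta/(1+\kappa_0)$. ∎

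### S3. A family of models

Constants in Sections S3–S5 are absolute. Each model has one block carrying the largest eigenvalue, and many copies of a second block carrying the smallest.

**The first block.** A *core* consists of positive semidefinite $N\times N$ matrices $H$ and $\Lambda$, a set $\mathcal K$ of $K$ indices, and a number $\omega\ge1$. With $M=\Lambda_{\mathcal K\mathcal K}\ne0$, we require the following.

**D1.** $H\Lambda=0$, $\|H\|_\infty\le1$, and $H$ has at most nine nonzero entries in each row.

**D2.** The entries of $M$ are integers, and those off the diagonal are $0$ or $1$.

**D3.** For all $\mathbf x\in\mathbb R^N$,
$$\|\mathbf x\|^2\le1.03\,\frac{\mathrm{tr}\,\Lambda}{\|M\|_F^2}\,\mathbf x_{\mathcal K}^TM\mathbf x_{\mathcal K}+\omega\,\mathbf x^TH\mathbf x.$$

Call an entry of $\Lambda$ *exceptional* if it is diagonal, or if it lies outside $\mathcal K\times\mathcal K$ and exceeds $1/2$ in modulus. Let $\chi$ be the sum of the squares of the exceptional entries.

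Put $b=1.01$ and $A=bI-0.01H$. Let $D$ be diagonal with $D_{ii}^{-1}=2-(A^{-1})_{ii}$. The spectra of $A$ and $D$ lie in $[1,b]$ and $[0.99,1]$. With $P=\mathbf J_2/2$, define
$$\Omega^{(0)}=A\otimes P+D\otimes(I_2-P).$$
Its inverse has unit diagonal, and its largest eigenvalue is $b$. It has at most $18$ nonzero entries in each row, and $\|\Omega^{(0)}-I\|_\infty\le0.03$.

**The second block.** Let $B_7$ be the $7\times7$ circulant matrix with entries $1$ at cyclic distance at most one and $-0.05$ elsewhere. Its eigenvalue on constant vectors is $2.8$. The others are $1.05\{1+2\cos(2\pi j/7)\}\in[-0.85,2.36]$.

For an integer $h\ge300$, put
$$B=\sigma(I_{7h}-0.01\,B_7\otimes\mathbf J_h/h),$$
where $\sigma$ makes the constant diagonal of $B^{-1}$ equal to one. Taking traces gives $|\sigma-1|\le0.03/h$. The smallest eigenvalue of $B$ is $a=0.972\sigma$, with constant unit eigenvector $\mathbf u$, and it is separated from the others by at least $0.004$. Also, $\lambda_{\max}(B)\le1.0087$ and $\|B-I\|_\infty\le0.04$.

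**The model.** Take $W_0=I$ and $\Omega_0=\mathrm{diag}(\Omega^{(0)},B,\dots,B,I)$, with $m$ copies of $B$ and an identity block filling the remaining coordinates. Then $\Gamma_0$ is a correlation matrix and $\kappa_0=b/a\in(1.03,1.04)$.

From $\|\Omega_0-I\|_\infty\le0.04$ we get $\|\Gamma_0-I\|_\infty\le1/24$ and $\|\mathcal H-I\|_\infty\le0.1$. Thus A1 holds, and the two quantities in A2 are at most $10/9$ and $1/9$. The model belongs to $\mathcal U(p,s,t)$ provided
$$2N+7hm\le p,\qquad36N+49h^2m\le s,\qquad7h\le t. \tag{S.8}$$
Define $a_*$, $\xi$ and $T$ by
$$\frac1{a_*}=\frac1a+(h+1)\mu,\qquad\xi=b-\kappa a_*=a_*\{b(h+1)\mu+\kappa_0-\kappa\},\qquad T=\xi\,\mathrm{tr}\,\Lambda. \tag{S.9}$$

**Lemma 3.** *There is an absolute constant $c_1>0$ such that $\|\widehat\Theta_\kappa-\Theta_0\|_2\ge T/(8K)$ on $\mathcal E$ whenever*
$$h\mu/2\le\xi\le c_1/\omega, \tag{S.10}$$
$$T\le c_1\min(\mu\|M\|_F^2,\ \|M\|_F), \tag{S.11}$$
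$$\mu\{N+\chi+(\mathrm{tr}\,\Lambda)^2/m\}\le c_1T. \tag{S.12}$$

*Proof.* We take $c_1$ sufficiently small throughout. By (S.10), $\xi$ and $h\mu$ are at most $2c_1$. Hence $0.9\le a_*\le0.98$ and $1<\kappa<2$.

*Step 1: the copies of $B$.* Let $Z$ have zero diagonal and contain the signs of the off-diagonal entries of $B$. Its row sums are $4h-(3h-1)=h+1$. For the $j$th copy, with sample correlation block $R_j$, put $\widetilde B_j=(R_j+\mu Z)^{-1}$.

Since $\|R_j+\mu Z-B^{-1}\|_\infty\le14h\mu$, we have $\widetilde B_j\succ0$ and $\|\widetilde B_j\|_\infty\le2$. The resolvent identity then gives $\|\widetilde B_j-B\|_{\max}\le C\mu$. The off-diagonal entries of $B$ have modulus at least $c/h$, so $\widetilde B_j$ has the same signs. It is therefore the unconstrained minimizer of $F$ on its block.

The vector $\mathbf u$ is an eigenvector of $B^{-1}+\mu Z$ with eigenvalue $1/a_*$. This eigenvalue is the largest, by the spectral gap and $\|\mu Z\|_2\le7h\mu$. Moreover, $\|\widetilde B_j-(B^{-1}+\mu Z)^{-1}\|_2\le\nu:=14\epsilon_0h\mu$. Consequently,
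$$\lambda_{\min}(\widetilde B_j)\ge a_*-\nu,\quad\mathbf u^T\widetilde B_j\mathbf u\le a_*+\nu,\quad\lambda_{\max}(\widetilde B_j)\le1.009,\quad\kappa\nu\le0.01\xi. \tag{S.13}$$
Set $\Omega^\circ=\mathrm{diag}(\Omega^{(0)},\widetilde B_1,\dots,\widetilde B_m,I)$.

*Step 2: a feasible competitor.* Extend $M$ by zeros to size $N$, and put $\gamma=1.05\,T/\|M\|_F^2$. Obtain $\Omega'$ from $\Omega^\circ$ by subtracting $\gamma M\otimes P$ from the first block.

By D3 and (S.10), $\gamma M+0.01H\succeq1.01\xi I$. By (S.11), $\gamma\|M\|_2\le0.01$ and $\gamma\le0.01\mu$. Hence
$$0.99I\preceq A-\gamma M\preceq(b-1.01\xi)I.$$
Since $1.009\le b-1.01\xi\le\kappa(a_*-\nu)$, the spectrum of $\Omega'$ lies in $[a_*-\nu,\ \kappa(a_*-\nu)]$. So $\Omega'$ is feasible.

By D2, $|M\otimes P|_1\le2\|M\|_F^2$. Then (S.1) and (S.2) give
$$F(\Omega')-F(\Omega^\circ)\le\gamma^2\|M\|_F^2+2.02\,\mu\gamma\|M\|_F^2\le2.16\,\mu T. \tag{S.14}$$

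*Step 3: consequences of optimality.* By Lemma 2, $\widehat\Omega_\kappa=\Omega^\circ+\mathrm{diag}(\Delta,\Delta_1,\dots,\Delta_m,0)$, and its eigenvalues are at most $2$. Let $Y^2=\|\Delta\|_F^2+\sum_j\|\Delta_j\|_F^2$. By (S.1)–(S.3) and the optimality of each $\widetilde B_j$,
$$F(\widehat\Omega_\kappa)-F(\Omega^\circ)\ge Y^2/8+0.99\mu|\Delta|_1-12\mu\sqrt N\,Y.$$
By (S.12), $12\mu\sqrt N\,Y\le Y^2/16+576\mu^2N\le Y^2/16+0.01\mu T$. Comparison with (S.14) yields
$$Y^2\le35\mu T,\qquad|\Delta|_1\le2.2\,T. \tag{S.15}$$

*Step 4: consequences of feasibility.* Some $j$ has $\|\Delta_j\|_F\le Y/\sqrt m$. By (S.13) and the constraint,
$$\lambda_{\max}(\widehat\Omega_\kappa)\le\kappa(a_*+\nu+Y/\sqrt m).$$
The matrix $\Lambda'=\Lambda\otimes\mathbf J_2$ is positive semidefinite with trace $2\,\mathrm{tr}\,\Lambda$, and D1 gives $\langle\Lambda',\Omega^{(0)}\rangle=2b\,\mathrm{tr}\,\Lambda$. Therefore
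$$-\langle\Lambda',\Delta\rangle\ge1.98\,T-4(\mathrm{tr}\,\Lambda)Y/\sqrt m.$$

Let $x$ be the sum of $(-\Delta_{ij})_+$ over the positions of $\Lambda'$ that come from off-diagonal ones of $M$. Put $y=|\Delta|_1-x$. Applying Cauchy–Schwarz to the exceptional entries gives
$$-\langle\Lambda',\Delta\rangle\le x+y/2+2\sqrt\chi\,Y.$$
By (S.12) and (S.15), the two terms containing $Y$ sum to at most $6\sqrt{35c_1}\,T\le0.03\,T$. Hence $x+y/2\ge1.95\,T$, and
$$x-y=4(x+y/2)-3(x+y)\ge7.8\,T-6.6\,T\ge T.$$

Consider the principal submatrix of $-\Delta$ on the $2K$ coordinates arising from $\mathcal K$. The sum of its off-diagonal entries is at least $x-y$ and at most $4K\|\Delta\|_2$. Thus $\|\Delta\|_2\ge T/(4K)$. Finally, (S.1) gives $\|\widehat\Theta_\kappa-\widehat\Omega_\kappa\|_2\le\mu$, and (S.12) gives $\mu\le c_1T/K$. ∎

### S4. Proof of Theorem 2(i)

For every perfect square $N>1$ there is an $8$-regular multigraph on $N$ vertices whose Laplacian $\mathcal L$ has second smallest eigenvalue at least $8-5\sqrt2>1/2$. This is the Margulis–Gabber–Galil expander; see Hoory, Linial and Wigderson (2006, Theorem 8.2).

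Choose any set $\mathcal K$ of $K\le N$ vertices. Let $\phi_i=1$ on $\mathcal K$ and $\phi_i=1/2$ elsewhere, and put
$$\Phi=\mathrm{diag}(\phi),\qquad H=\Phi^{-1}\mathcal L\Phi^{-1}/64,\qquad\Lambda=\phi\phi^T.$$
Then D1 and D2 hold, $M=\mathbf J_K$, $\chi\le N$ and $N/4\le\mathrm{tr}\,\Lambda\le N$.

To check D3, write $\mathbf x=\Phi(\bar y\mathbf 1+\mathbf z)$ with $\mathbf z\perp\mathbf 1$. Then $\|\mathbf z\|^2\le128\,\mathbf x^TH\mathbf x$ and $|\bar y|\le|\mathbf 1^T\mathbf x_{\mathcal K}|/K+\|\mathbf z\|/\sqrt K$. Hence
$$\|\mathbf x\|\le\|\phi\|\,|\mathbf 1^T\mathbf x_{\mathcal K}|/K+2\sqrt{N/K}\,\|\mathbf z\|.$$
The inequality $(x+y)^2\le1.01x^2+101y^2$ now gives D3 with $\omega=CN/K$.

Put $s_*=\min(s,\mu^{-2})\ge d^2$. For a small absolute $\eta>0$, take $h=\lfloor\eta^2d\rfloor$ and a perfect square $N$ with $\eta^3s_*/4\le hN\le\eta^3s_*$. Set
$$K=\lceil(2hN/c_1)^{1/2}\rceil,\qquad m=\lceil16N/(c_1h)\rceil.$$
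Given $\eta$, choose $d_0$ so large that $h\ge\max(300,32/c_1)$. Then
$$N/h\ge1/(4\eta),\qquad N\le2\eta s/d\le2\eta p,\qquad hN\le\eta^3s,\qquad K\mu\le C\eta^{3/2}.$$
For small $\eta$, these imply $K\le N$, $K\mu\le1$ and (S.8).

Let $|\kappa-\kappa_0|\le h\mu/4$. By (S.9), $h\mu/2\le\xi\le2h\mu$, so $h\mu N/8\le T\le2h\mu N$. The conditions of Lemma 3 now follow:

- (S.10) holds because $\xi\omega\le Cc_1K\mu\le c_1$ for small $\eta$.
- (S.11) holds because $T\le c_1\mu K^2\le c_1K$.
- (S.12) holds because $2N+N^2/m\le c_1hN/8$.

The error is thus at least $T/(8K)\ge c\mu\sqrt{hN}\ge c\min(1,\sqrt s\,\mu)$.

Finally, $\widetilde B_1$ is a block of $\widehat\Omega_\infty$, and $\mathbf u^T(B-\widetilde B_1)\mathbf u\ge a-a_*-\nu\ge h\mu/2$. Rescaling costs at most $\mu$, so $\|\widehat\Theta_\infty-\Theta_0\|_2\ge cd\mu$. ∎

### S5. Proof of Theorem 2(ii)

This part uses a core of high rank. The matrix $M$ comes from the classical Latin square graphs. The matrix $H$ encodes a sparse linear circuit, in the manner of the propagation Hamiltonian of Kitaev, Shen and Vyalyi (2002).

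Let $\theta\le0.01$ be an absolute constant of the form $2^{-j}$, fixed in Step 4. Let $q\ge2$ and $r$ be powers of two with
$$C_3\log^2q\le r\le q,\qquad q^2\mu\le1, \tag{S.16}$$
where $C_3$ is large depending on $\theta$. Put $K=q^2$, $k=q/r$, $N_1=Kk^2$ and $g=\theta q$. For large $C_3$, $g$ is a positive integer.

*Step 1: the matrix $M$.* Choose $g$ distinct one-dimensional subspaces of $\mathbb F_q^2$. Let $M_{xy}$ count those that contain $x-y$. The diagonal entries equal $g$, and each row has $g(q-1)$ off-diagonal ones, with zeros elsewhere. So D2 holds, $\mathrm{tr}\,M=\theta q^3$, and
$$\theta K^2\le\|M\|_F^2=gq^2(g+q-1)\le(1+\theta)\,q\,\mathrm{tr}\,M\le2\theta K^2. \tag{S.17}$$
Moreover, $M$ is $q$ times a sum of projections, each of which averages over the cosets of one subspace. These projections are diagonal in the Walsh–Hadamard basis of the additive group $\mathbb F_q^2$. Thus $M\succeq0$, its nonzero eigenvalues are at least $q$, and its range is spanned by Walsh vectors.

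*Step 2: the matrices $H$ and $\Lambda$.* The normalized Walsh–Hadamard matrix of order $2^j$ is a product of $j$ orthogonal factors of the form $I\otimes2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)\otimes I$. Starting from layer $0$, of dimension $\mathrm{rank}(M)$, we define isometries $U_\ell$ from layer $\ell-1$ to layer $\ell$ in the following order.

1. Embed into the coordinates of $\mathbb R^K$ that index the Walsh vectors in the range of $M$.
2. Apply the factors of the transform of order $K$. Denote the resulting layer by $*$. Its coordinates form $\mathcal K$.
3. Apply $\mathbf x\mapsto(\mathbf x,\mathbf x)/\sqrt2$ until the dimension is $N_1$.
4. Multiply by a diagonal matrix of signs $\zeta_i$, chosen in Step 3.
5. Apply the factors of the transform of order $N_1$, ending at layer $L$.

Then $L\le C\log q$, and the total dimension is $N\le(L+1)N_1$. Each $U_\ell$ has at most two nonzero entries in any row or column. Put $V_0=I$ and $V_\ell=U_\ell\cdots U_1$. The matrices $V_*$ and $M$ have the same range.

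Assign weights $w_*=1$, $w_L=k$, and $w_\ell=\theta/(kL)$ to the other layers. Their sum $w$ lies in $[k,3k]$. Define $\Lambda$ by its blocks and $H$ by its quadratic form:
$$\Lambda_{\ell\ell'}=\sqrt{w_\ell w_{\ell'}}\;V_\ell V_*^TMV_*V_{\ell'}^T,$$
$$\mathbf x^TH\mathbf x=\frac19\sum_{\ell=1}^L\min(w_{\ell-1},w_\ell)\,\|\mathbf y_\ell-U_\ell\mathbf y_{\ell-1}\|^2,\qquad\mathbf y_\ell=\mathbf x_\ell/\sqrt{w_\ell}.$$
Then $\Lambda\succeq0$, $\Lambda_{**}=M$, $H\Lambda=0$, $\mathrm{tr}\,\Lambda=w\theta q^3$ and $\|\Lambda_{\ell\ell'}\|_F^2=w_\ell w_{\ell'}\|M\|_F^2$.

The form $9\,\mathbf x^TH\mathbf x$ is a sum of squares of linear forms, each with at most three nonzero coefficients of modulus at most one. Each coordinate occurs in at most three of them. This proves D1.

For D3, let $z=\sum_\ell\|\mathbf y_\ell-U_\ell\mathbf y_{\ell-1}\|$. Cauchy–Schwarz gives $z^2\le9kL^2\theta^{-1}\mathbf x^TH\mathbf x$, and telescoping gives $\|\mathbf y_\ell-V_\ell\mathbf y_0\|\le z$. Hence
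$$\|\mathbf x\|\le\sqrt w\,(\|\mathbf y_0\|+z)\le\sqrt w\,(\|V_*^T\mathbf x_*\|+2z)\le\sqrt w\,\{(\mathbf x_*^TM\mathbf x_*/q)^{1/2}+2z\}.$$
By (S.17), $w/q\le(1+\theta)\,\mathrm{tr}\,\Lambda/\|M\|_F^2$. Squaring as in Section S4 gives D3 with $\omega=Ck^2L^2/\theta$.

*Step 3: the exceptional entries.* The diagonal of $M$ contributes $Kg^2=\theta^2K^2$ to $\chi$. The blocks involving a layer other than $*$ and $L$ contribute at most $2w(\theta/k)\|M\|_F^2\le12\theta^2K^2$.

The remaining blocks are $\Lambda_{L*}=\sqrt k\,UM$, its transpose, and $\Lambda_{LL}=k\,UMU^T$. Here $U=\mathcal W\,\mathrm{diag}(\zeta)\,\mathcal C$, where $\mathcal W$ is orthogonal with entries $\pm N_1^{-1/2}$, and $\mathcal C$ stacks $k^2$ copies of $I_K/k$.

Take the signs independent and uniform. Each entry of $\Lambda_{L*}$ is a linear form in $\zeta$ with variance
$$k\|M\|_F^2/(KN_1)\le2\theta/k.$$
Since $\mathcal CM\mathcal C^T$ has constant diagonal $g/k^2$, the mean of $\Lambda_{LL}$ is $(g/k)I$. Each entry of $\Lambda_{LL}$ is a quadratic form in $\zeta$ with variance at most
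$$2k^2\|M\|_F^2/N_1^2\le4\theta/k^2.$$

Bonami's inequality states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for a polynomial $f$ of degree at most two in independent uniform signs (O'Donnell (2014, Chapter 9)). Also, $f^2\mathbf 1\{|f|>1/2\}\le4f^4$. The expected contribution of these blocks to $\chi$ is therefore at most
$$CKN_1\frac{\theta^2}{k^2}+CN_1^2\frac{\theta^2}{k^4}+N_1\frac{g^2+4\theta}{k^2}\le C\theta^2K^2.$$
We may thus fix signs for which $\chi\le C_2\theta^2K^2$, with $C_2$ independent of $\theta$.

*Step 4: application of Lemma 3.* Fix $\theta$ with $(C_2+10)\theta\le c_1^2$. Take $h=300$ and $m=N_1$, and choose $\kappa$ through (S.9) so that $T=c_1\theta\mu K^2$. Then
$$\xi=c_1\mu q/w\in[c_1r\mu/3,\ c_1r\mu].$$
For large $C_3$, the three conditions hold:

- (S.10) holds because $\xi\ge150\mu$ and $\xi\omega\le Cc_1K\mu L^2/(\theta r)\le c_1$.
- (S.11) follows from (S.17) and $K\mu\le1$.
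- (S.12) follows from the bound on $\chi$, from $N\le(L+1)K^2/r^2\le\theta^2K^2$, and from $(\mathrm{tr}\,\Lambda)^2/m\le9\theta^2K^2$.

We obtain a model and a bound $\kappa>1$ with
$$\kappa_0-\kappa\le\xi/a_*\le r\mu,\qquad\|\widehat\Theta_\kappa-\Theta_0\|_2\ge cK\mu. \tag{S.18}$$
Taking $d_0\ge2100$, condition (S.8) holds as soon as $CK^2r^{-2}\log q\le v$.

*Step 5: choice of $q$ and $r$.* Let
$$K_0=\min\{1/\mu,\ \min(\sqrt v\,\delta/\mu,\ v)/\log^2v\}.$$
It suffices to attain, up to constants, each of the errors $\min(1,\sqrt s\,\mu)$, $\min(1,\delta)$ and $K_0\mu$. Part (i) gives the first.

For the second, use the model of part (i) with $\kappa=\kappa_0-\min(\delta,0.03)$. By Proposition 1 and (S.1), the error is at least $c\min(1,\delta)-\mu$. This suffices unless $\min(1,\delta)\le2\mu/c$, and in that case part (i) suffices.

For the third, let $C_4$ be a large constant. If $K_0\le C_4\sqrt v$, part (i) again suffices. Otherwise $\sqrt v/\log^2v>C_4$, so $v$ is large. Let $q$ be the largest power of two with $K=q^2\le K_0$. Let $r$ be the largest power of two not exceeding $\min(q,\ K\log^2v/\sqrt v)$. Then $K\mu\le1$, $r\mu\le\delta$, and
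$$r\ge\tfrac12\min(v^{1/4},\ \tfrac14C_4\log^2v)\ge C_3\log^2q.$$
So (S.16) holds. Also, $K^2/r^2\le4\max(K,\ v/\log^4v)\le4v/\log^2v$, which gives (S.8). Since $K\ge K_0/4$, (S.18) completes the proof. ∎

### S6. Proof of Corollary 1

Lemma 1 gives $\mathrm P(\mathcal E)\to1$.

(a) Since $d\le\sqrt s\le v$, Theorem 1 bounds the error by $C\{v\mu+(\kappa_0-\kappa_n)_+\}$. Necessity follows from the last claim of Proposition 1 and (S.1).

(b) Apply Theorems 1(i) and 2(i) with $s=p$ and $t=d_0$.

(c) Apply Theorem 2(ii) with $s=p$, $t=d_0$ and $\delta=\log^2p/\sqrt p$. Eventually $p\mu\ge\log^2p$, so the error is bounded away from zero on $\mathcal E$. Theorem 1(i) then forces $-\delta\le\kappa_n-\kappa_0\le C_1d_0\mu$, and hence $\kappa_n-\kappa_0\to0$. For Gaussian data with $p=o(n)$, we have $\|\mathbf R_n-\Gamma_0\|_2=o_{\mathrm P}(1)$. Applying (S.6) with $G=\mathbf R_n$ shows that the unpenalized estimator is consistent. ∎
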